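# The latent size of lossless permutation equivariant autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Permutation equivariant graph autoencoders usually pass an $n\times n$ input through a latent layer holding $C$ numbers per vertex. Counting dimensions suggests that $C\approx n/2$ should be enough. We show that the least width of a continuous encoder that is lossless on all asymmetric weighted graphs is $(1+o(1))\binom n2$: each vertex must carry about as many numbers as the whole graph. More generally, for an input of any Fourier type of order $k$ and latent channels of any type of order $1\le j<k$, the smallest lossless latent layer is $(1+o(1))\,n/j$ times the size of the input. For graphs, the lower bound survives when inputs are kept a fixed distance from symmetry and reconstruction is only approximate.

## 1. Introduction

The activations of a permutation equivariant network can be indexed by vertices, by pairs of vertices, or by longer tuples (Zaheer et al., 2017; Maron et al., 2019). Autoencoders for graphs typically move from pairs to vertices and back (Kipf & Welling, 2016; Satorras et al., 2021; Siraudin & Morris, 2026). Thiede, Hy and Kondor (2020) classify activations by Fourier type, and build an autoencoder with a second order encoder and decoder around a first order latent layer of shape $n\times C$. Because their model is equivariant throughout, it can compare its output with its input without graph matching. How wide must the latent layer be for this drop in order to lose nothing?

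One obstruction is well known. An equivariant encoder gives the same vector to vertices related by an automorphism (Srinivasan & Ribeiro, 2020), which has motivated methods for breaking symmetry (Lawrence et al., 2025). That argument says nothing about graphs without automorphisms. Latent dimension has mostly been studied for *invariant* encoders. There, $2d+1$ numbers suffice for an input of dimension $d$ (Dym & Gortler, 2022), and Borsuk–Ulam arguments give lower bounds of order $d$ for Deep Sets (Wagstaff et al., 2022; Syed et al., 2026). Topology also rules out continuous canonicalization (Dym et al., 2024). For the present question, we know of no earlier lower bound beyond the dimension count $C\ge (n-1)/2$.

This paper answers the question up to a factor $1+o(1)$, for every pair of types in which the order drops. Whereas the invariant bounds stay within a constant factor of the input dimension, an equivariant latent layer must exceed it by a factor proportional to $n$.

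The proofs build on several ideas from topology. The upper bound is general position, as in the embedding of covering spaces into trivial bundles (Hansen, 1978). The lower bound starts from the difference between the codes of two vertices, the usual test map for that problem (Melikhov, 2015), and is related to the isovariant Borsuk–Ulam theorem (Wasserman, 1991). We find zeros of this map using the index of Fadell and Husseini (1988) and connective K-theory. The use of K-theory with cyclic groups of large 2-power order comes from work on lens spaces (Berrick, 1976; Astey et al., 2003; Davis, 2014). The new ingredients are permutation groups for which these obstructions account for almost the entire input dimension, and the calculation showing that the obstructions do not vanish.

## 2. Lossless encoders

All representations of the symmetric group $S_n$ are real and finite dimensional.

**Definition 1.** Let $V$ and $Z$ be representations of $S_n$. An input $A\in V$ is **asymmetric** if only the identity fixes it. The set of asymmetric inputs is denoted $V^\circ$. An **encoder with $C$ channels** is a continuous equivariant map $E\colon V^\circ\to Z^C$. It is **lossless** if it is injective.

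The inverse of a lossless encoder is an equivariant decoder, and is continuous on the image of each compact set. Conversely, no decoder can recover two inputs from the same code. Our lower bounds therefore hold whatever the depth, width or order of the hidden layers.

For the main example, let $V$ be the space of *weighted graphs*, that is, symmetric $n\times n$ matrices with zero diagonal, and let $Z=\mathbb R^n$. Proposition 5 in the Appendix gives encoders for three different goals.

1. **Almost all graphs.** With $\lfloor (n+1)/2\rfloor$ channels, the encoder can be injective outside a set of measure zero.
2. **All asymmetric graphs, up to isomorphism.** Here $n$ channels suffice.
3. **All asymmetric graphs, with their labels.** Here $\binom n2+1$ channels suffice.

The third goal is losslessness. We will see that the jump from the second bound to the third is unavoidable.

## 3. First order latent layers

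Let $C_n$ be the least number of channels in a lossless encoder from weighted graphs to $\mathbb R^{n\times C}$.

**Theorem 1.** *As $n\to\infty$,*
$$C_n=(1+o(1))\binom n2 .$$
*Moreover, if $r\ge2$ and $n\ge 2^r+2$, then*
$$\binom{2^r}{2}+1\le C_n\le\binom n2+1 .$$

For example, $497\le C_{38}\le704$, while the dimension count gives only $19$. When $n=2^r+2$, the two bounds differ by $2n-3$.

A weaker bound shows the mechanism. Let $n\ge4$ be even, and take a graph $A_0$ whose only nontrivial automorphism is $g=(1\,2)(3\,4)\cdots(n-1\;n)$. The perturbations $x$ with $gx=-x$ form a space of dimension $n(n-2)/4$. For $x$ on a small sphere in this space, $A_0+x$ is asymmetric, and the difference between rows 1 and 2 of $E(A_0+x)$ is an odd function of $x$. If $C<n(n-2)/4$, the Borsuk–Ulam theorem forces this difference to vanish somewhere. Exchanging vertices 1 and 2 then changes the graph but not its code. Recovering the missing factor of two takes larger groups and a finer obstruction.

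These inputs are nearly symmetric, but the failure also occurs at a fixed distance from symmetry. Let $\mathcal G_\delta$ be the set of graphs with weights in $[0,1]$ such that $\|\sigma A-A\|_\infty\ge\delta$ for every $\sigma\neq\mathrm{id}$.

**Theorem 2.** *For every $\varepsilon>0$ there is a $\delta>0$ such that the following holds for all large $n$. If $E\colon\mathcal G_\delta\to\mathbb R^{n\times C}$ is continuous and equivariant, and $C\le(1-\varepsilon)\binom n2$, then $E(A)$ has two equal rows for some $A\in\mathcal G_\delta$. Consequently, every decoder misses some weight of some graph in $\mathcal G_\delta$ by at least $\delta/2$.*

Theorem 2 also applies to a variational encoder that outputs $C$ means and $C$ variances per vertex. If $2C\le(1-\varepsilon)\binom n2$, two different labelled graphs receive the same posterior.

## 4. Latent layers of arbitrary Fourier type

For an integer partition $\mu$, let $S^{\mu[n]}$ be the irreducible representation of $S_n$ with Young diagram $(n-|\mu|,\mu_1,\mu_2,\dots)$. We use the types of Thiede et al. (2020), held fixed as $n$ grows.

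**Definition 2.** A **type** $\tau$ assigns multiplicities $\tau_\mu$ to finitely many partitions. Its activation space is $V_\tau=\bigoplus_\mu (S^{\mu[n]})^{\oplus\tau_\mu}$. Its **order** is the largest $|\mu|$ with $\tau_\mu>0$.

For large $n$, tensors with $k$ indices have a fixed type of order $k$, and so do weighted $k$-uniform hypergraphs. Graphs with a fixed number of edge and vertex features have order two.

**Theorem 3.** *Let $V=V_\tau$ have order $k$ and let $Z=V_{\tau'}$ have order $j$, where $1\le j<k$. The least $C$ for which there is a lossless encoder $V^\circ\to Z^C$ satisfies*
$$\dim Z^C=(1+o(1))\,\frac nj\,\dim V .$$

To leading order, the overhead depends only on $n$ and $j$. It does not matter which diagrams of order $j$ the latent layer uses.

**Corollary 4.** *For fixed $1\le j<k$, the least number of $j$'th order tensor channels that losslessly encode a $k$'th order tensor is $(1+o(1))\,n^{k-j+1}/j$.*

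The factor $n/j$ arises because only a fraction $j/n$ of the latent dimensions changes sign under the transposition $(1\,2)$. The proof shows that this part alone must be asymptotically as large as the input. It uses a group that agrees with $(1\,2)$ on any $j$ vertices without containing it. An input of order $k$ can have exactly this symmetry, whereas any latent value with this symmetry is also fixed by $(1\,2)$.

## 5. Conclusions

Lowering the order of an equivariant representation cannot be done losslessly without greatly increasing its size. For graphs, a first order latent layer needs about $n^3/2$ numbers, while a second order one needs only $\binom n2$. This is a reason to keep edge variables in the latent layer when exact reconstruction matters.

The results concern the worst case over real valued inputs. They do not prevent a narrow model from reconstructing a finite set of molecules, and they do not cover encoders that receive random vertex identifiers. The upper bounds use polynomials of high degree and say nothing about efficiency. We leave open whether $C_n=\binom n2-O(n)$ for every $n$, and what happens when $j\ge k$ but the latent type omits some of the input's diagrams.

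## Appendix A: Supporting propositions

Throughout, $d=\dim V$ and $\theta=(1\,2)$. We use two standard facts.

* **(F1)** If $|\mu|\le j$, then $S^{\mu[n]}$ occurs in $(\mathbb R^n)^{\otimes j}$. This follows from Young's rule (Sagan, 2001).
* **(F2)** Let $N_i(\sigma)$ be the number of $i$-cycles of $\sigma$, and give $N_i$ weight $i$. For large $n$, the character of $S^{\mu[n]}$ is a fixed polynomial in the $N_i$ of weighted degree $|\mu|$, in which $N_1^{|\mu|}$ has a positive coefficient (Macdonald, 1995, I.7, Example 14).

By (F2), a type $\tau$ of order $k$ has character
$$\operatorname{tr}(\sigma\mid V_\tau)=a_\tau N_1^k+R_\tau(N_1,\dots,N_k),\tag{1}$$
where $a_\tau>0$ and $R_\tau$ has ordinary degree at most $k-1$.

### A.1 General position

**Proposition 5.** *Let $Y$ be a representation of $S_n$, and put $\kappa=\min_{\sigma\ne\mathrm{id}}\operatorname{rank}(\sigma-1\mid Y)$. There is an equivariant polynomial map $E\colon V\to Y$ such that:*

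1. *the pairs $A,A'\in V^\circ$ in different orbits with $E(A)=E(A')$ form a manifold of dimension $2d-\dim Y$;*
2. *the $A\in V^\circ$ with $E(\sigma A)=E(A)$ for some $\sigma\neq\mathrm{id}$ form a finite union of manifolds of dimension at most $d-\kappa$.*

*Manifolds of negative dimension are empty, so $E$ is lossless if $\dim Y>2d$ and $\kappa>d$.*

**Proof.** Let $\mathcal P$ be the space of equivariant polynomial maps of degree at most $2\cdot n!$. Given asymmetric $A,A'$ in different orbits, choose a polynomial $\phi$ of at most this degree that equals 1 at $A$ and 0 at all other points of the two orbits. For any $y\in Y$, the map $B\mapsto\sum_\sigma\phi(\sigma^{-1}B)\,\sigma y$ lies in $\mathcal P$, sends $A$ to $y$, and sends $A'$ to $0$.

It follows that $(E,A,A')\mapsto E(A)-E(A')$ is a submersion to $Y$. Likewise $(E,A)\mapsto(\sigma-1)E(A)$ is a submersion to $(\sigma-1)Y$. By parametric transversality, for almost every $E\in\mathcal P$, zero is a regular value of each of the resulting finitely many maps. ∎

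### A.2 Perturbing a symmetric input

Suppose that $\Gamma\le S_n$ has $\{1,2\}$ as an orbit, and let $\chi\colon\Gamma\to\{\pm1\}$ be the sign of its action on that orbit. Since $\Gamma$ commutes with $\theta$, it acts on
$$U=\{z\in Z:\theta z=-z\}.$$

**Proposition 6.** *Let $A_0\in V$ have stabilizer $\Gamma$, and let $X\subset V$ be a compact $\Gamma$-invariant set on which $\Gamma$ acts freely. If every continuous $\Gamma$-equivariant map $X\to U^C$ has a zero, then no encoder with $C$ channels is lossless.*

**Proof.** For small $\eta>0$, every point of $A_0+\eta X$ has its stabilizer inside $\Gamma$, and is therefore asymmetric. The map
$$x\longmapsto(1-\theta)\,E(A_0+\eta x)\tag{2}$$
is $\Gamma$-equivariant with values in $U^C$. At a zero, $A=A_0+\eta x$ satisfies $E(A)=E(\theta A)$, although $A\neq\theta A$. ∎

The next proposition supplies $A_0$. Its last step is Wielandt's (1969) argument for closures of permutation groups.

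**Proposition 7.** *Let $V$ contain $S^{\mu[n]}$ with $|\mu|=k$, and let $\Gamma\le S_n$ have more than $2k$ orbits. Suppose that there are disjoint sets $B,B'$, each with at most $k-1$ vertices and trivial pointwise stabilizer in $\Gamma$, such that the vertices of $B\cup B'$ lie in distinct orbits. Then some $A_0\in V$ has stabilizer $\Gamma$.*

**Proof.** A real vector space is not a finite union of proper subspaces. It therefore suffices to show that any $\sigma$ fixing $V^\Gamma$ pointwise belongs to $\Gamma$.

Realize $S^{\mu[n]}$ as the span of the polytabloids $\mathbf e_T=\sum_\pi\operatorname{sgn}(\pi)\{\pi T\}$, where $\pi$ ranges over the column group of the tableau $T$. The columns of length at least two contain $q=k+\mu_1\le2k$ boxes. Fill these with vertices from $q$ distinct orbits, and put $u=\sum_{g\in\Gamma}g\,\mathbf e_T\in V^\Gamma$.

For a tabloid $g\{\pi T\}$, record which orbits meet each row below the first. This record determines $\pi$. So there is no cancellation in $u$, and its support consists of all the tabloids $g\{\pi T\}$. The vertices that appear below the first row in these tabloids are exactly those of the $q$ chosen orbits. Since $\sigma u=u$, the permutation $\sigma$ preserves the union of any $q$ orbits. There are more than $q$ orbits, so it preserves each one.

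Now $\sigma\{T\}$ lies in the support of $u$ and has the same record as $\{T\}$. It therefore equals $g\{T\}$ for some $g\in\Gamma$, and $\sigma$ agrees with $g$ on the $k$ entries below the first row. Thus, on any set of at most $k$ vertices in distinct orbits, $\sigma$ agrees with an element of $\Gamma$.

Multiplying by such an element, assume that $\sigma$ fixes $B$ pointwise. Applying the last statement to $B\cup\{i\}$ shows that $\sigma$ fixes every vertex $i$ outside the orbits of $B$. In particular it fixes $B'$. The same argument with $B'$ gives $\sigma=\mathrm{id}$. ∎

### A.3 Products of spheres

Let $\Gamma\subset(S^1)^r$ be a product of $r$ nontrivial cyclic 2-groups. Let $\iota_i\in\Gamma$ have entry $-1$ in position $i$ and $1$ elsewhere. Say that a representation has **tier** $i$ if $\iota_i$ acts as $-1$ and $\iota_{i+1},\dots,\iota_r$ act trivially. The character $g\mapsto\prod g_i^{\alpha_i}$ has tier $i$ when $\alpha_i$ is its last odd exponent.

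A **tiered product** is a set
$$X=S(W_1)\times\dots\times S(W_r)\subset W_1\oplus\dots\oplus W_r,$$
where $W_i\ne0$ has tier $i$ and $S(W_i)$ is its unit sphere. The action on $X$ is free. Indeed, every nonidentity element has a power of order two. That power is a product of some of the $\iota_i$, and acts as $-1$ on $W_i$ for the least index $i$ that occurs.

When $\Gamma=(\mathbb Z/2)^r$, identify the character $\alpha$ with the linear form $\sum\alpha_ix_i\in\mathbb F_2[x_1,\dots,x_r]=H^*(B\Gamma;\mathbb F_2)$. The mod 2 Euler class $e(Y)$ of a real representation $Y$ is then the product of its characters.

**Proposition 8.** *Let $\Gamma=(\mathbb Z/2)^r$, let $X$ be a tiered product, and let $Y$ be a real representation of $\Gamma$.*

1. *If a continuous equivariant map $X\to Y$ has no zero, then $e(Y)\in(e(W_1),\dots,e(W_r))$.*
2. *If $Y^\Gamma=0$ and, for each $i$, the tier $i$ part of $Y$ has dimension $m_i<\dim W_i$, then every such map has a zero.*

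**Proof.** The polynomial $e(W_i)$ is monic in $x_i$, with coefficients in $\mathbb F_2[x_1,\dots,x_{i-1}]$. It is therefore not a zero divisor modulo its predecessors. Successive Gysin sequences give
$$H^*(E\Gamma\times_\Gamma X;\mathbb F_2)=\mathbb F_2[x_1,\dots,x_r]/(e(W_1),\dots,e(W_r)).$$
A map without zeros gives a nowhere zero section of the bundle associated with $Y$. This proves part 1.

In lexicographic order with $x_r>\dots>x_1$, the leading monomials $x_i^{\dim W_i}$ of the $e(W_i)$ are pairwise coprime, so the $e(W_i)$ form a Gröbner basis. Under the hypotheses of part 2, none of these monomials divides the leading monomial $\prod x_i^{m_i}$ of $e(Y)$. Hence $e(Y)$ is not in the ideal. ∎

### A.4 A degree bound

Write $\alpha\cdot x=\sum\alpha_ix_i$, and define integer polynomials
$$v_i=\prod_{\alpha\in\{0,1\}^{i-1}}(x_i+\alpha\cdot x),\qquad w_0=1,\qquad w_i=w_{i-1}(w_{i-1}+v_i).$$
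Modulo 2, the $v_i$ are the invariants of Mùi (1975). Each $w_l$ is a polynomial in $v_1,\dots,v_l$ with constant term 1, and
$$w_l\equiv\prod_{\alpha\in\{0,1\}^l}(1+\alpha\cdot x)\pmod 2.\tag{3}$$
To see (3), put $P_i(\xi)=\prod_{\alpha\in\{0,1\}^i}(\xi+\alpha\cdot x)$. By induction, modulo 2 each $P_i$ is additive in $\xi$, and $P_i(\xi)=P_{i-1}(\xi)P_{i-1}(\xi+x_i)=P_{i-1}(\xi)(P_{i-1}(\xi)+v_i)$. Now set $\xi=1$.

Each $v_i$ is homogeneous of degree $2^{i-1}$, is monic in $x_i$, and involves no later variable. So for any commutative ring $\Bbbk$, the graded ring $\Bbbk[x_1,\dots,x_l]/(v_1^N,\dots,v_l^N)$ has the homogeneous $\Bbbk$-basis
$$\prod_i x_i^{a_i}v_i^{b_i},\qquad 0\le a_i<2^{i-1},\quad 0\le b_i<N.\tag{4}$$

**Proposition 9.** *Let $b=2l^2+1$, and let $m=t2^u$ with integers $u\geq0$ and $2^l\le t<2^{l+1}$. If $G\in\mathbb Z[x_1,\dots,x_l]$ satisfies*
$$G\,w_l^m\equiv\pm1\pmod{(2^b,v_1^{m+1},\dots,v_l^{m+1})},$$
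*then $\deg G\ge(2^l-1)m$.*

**Proof.** In the quotient ring, $G=\pm w_l^{-m}$, where the inverse is expanded as a power series in $v_1,\dots,v_l$. By (4), it suffices to show that the coefficient of $(v_1\cdots v_l)^m$ is nonzero modulo $2^b$.

Since $w_i^{-a}=w_{i-1}^{-2a}(1+v_i/w_{i-1})^{-a}$, the coefficient of $v_i^m$ in $w_i^{-a}$ is $\binom{-a}{m}w_{i-1}^{-2a-m}$. Starting from $a=m$, the successive exponents are $m,3m,7m,\dots$. The coefficient we want is therefore
$$\prod_{i=1}^l\binom{-(2^i-1)m}{m}=\pm\prod_{i=1}^l(1-2^{-i})\binom{2^im}{m}.$$
By Kummer's theorem, the 2-adic valuation of $\binom{2^im}{m}$ is the number of carries in the binary addition of $t$ and $(2^i-1)t$. Their sum is less than $2^{2l+1}$, so there are at most $2l$ carries. The valuation of the product is thus at most $2l^2<b$. ∎

### A.5 A Borsuk–Ulam theorem for regular representations

**Proposition 10.** *Let $l\ge1$, $b=2l^2+1$ and $s=l+3b$. Let $\Gamma=(\mathbb Z/2^s)^l\times\mathbb Z/2$, and let $\chi$ be the real sign representation of the last factor. For all large $\nu$, the representation $\mathbb C[\Gamma]^\nu$ contains a tiered product $X$ such that every continuous equivariant map $X\to\chi^{\oplus N}$ has a zero whenever*
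$$N\le(1-2^{1-l})\cdot2\nu|\Gamma| .$$

We use the following standard properties of connective complex K-theory $ku$ (Adams, 1974, Parts II–III). Write $h$ for $ku$ with coefficients modulo $2^b$.

* **(K1)** The coefficient ring of $ku$ is $\mathbb Z[\beta]$, with $\deg\beta=-2$. Complex vector bundles have Euler classes. These multiply under direct sums and vanish when there is a nowhere zero section. For line bundles, $e(L\otimes L')=e(L)+e(L')+\beta e(L)e(L')$. For a torus $\mathbb T$, the ring $ku^*(B\mathbb T)$ is the graded power series ring on the Euler classes of the coordinate line bundles.
* **(K2)** The theory $h$ is a module over $ku$. By the coefficient exact sequence, its groups are killed by $4^b$. A complex bundle $\xi$ of rank $\rho$ over $M$ has an exact Gysin sequence
$$h^{p-2\rho}(M)\xrightarrow{\,e(\xi)\,}h^p(M)\to h^p(S(\xi))\to h^{p-2\rho+1}(M).$$
* **(K3)** If $M$ has finite type and $H^{p+2i}(M;\mathbb F_2)=0$ for all $i\ge0$, then $h^p(M)=0$. This follows from the Atiyah–Hirzebruch spectral sequence, which converges because its terms are finite.

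**Proof of Proposition 10.**

*Step 1: the spheres.* The characters of $\Gamma$ have exponents $0\le\alpha_i<2^s$ for $i\le l$, and $\alpha_{l+1}\in\{0,1\}$. Reducing modulo 2 splits them into $2^{l+1}$ parity classes, each of size $\omega=|\Gamma|/2^{l+1}$.

Let $m=t2^u$, with $2^l\le t<2^{l+1}$, be the largest number of this form satisfying $m+2^b\le\omega(\nu-2^b)$. For large $\nu$ we have $u\ge b$ and $m\ge(1-2^{-l}-o(1))\,\omega\nu$. Put
$$c=(2^{l+1}-1)m-b .$$
Then $c\ge(1-2^{1-l})\nu|\Gamma|$ for large $\nu$.

For $i\le l$, form $W_i$ by taking $m+2^b$ complex characters from each parity class of tier $i$. Form $W_{l+1}$ by taking $m$ from each class of tier $l+1$. Choose the characters in blocks of $2^b$ equal ones. The bound on $m$ ensures that they fit inside $\mathbb C[\Gamma]^\nu$. Let $X$ be the resulting tiered product, and put $D=\sum\dim_{\mathbb C}W_i$. Then
$$D-c=(2^l-1)2^b+b\le2^{l+b}.\tag{5}$$
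It suffices to rule out a continuous equivariant map $X\to\mathbb C^c\otimes\chi$ without zeros. Suppose that one exists.

*Step 2: passing to a torus.* The exponents $\alpha$ extend the action to $\mathbb T=(S^1)^{l+1}$. Let $L_1,\dots,L_{l+1}$ be the coordinate line bundles on $B\mathbb T$, with Euler classes $x_1,\dots,x_l$ and $y=x_{l+1}$. Put $\mathcal R=h^*(B\mathbb T)=ku^*(B\mathbb T)/2^b$. An element of $\mathcal R$ of degree $2a$ is a series $\sum_{p\ge0}\beta^pG^{(p)}$, where $G^{(p)}$ is a form of degree $a+p$ in $x_1,\dots,x_{l+1}$ over $\mathbb Z/2^b$. The Euler class $e_i$ of $W_i$ is the product, over its characters, of
$$e(\alpha)=\beta^{-1}\Big(\prod_{p=1}^{l+1}(1+\beta x_p)^{\alpha_p}-1\Big).$$

Let $M_0=B\mathbb T$, and let $M_i\to M_{i-1}$ be the sphere bundle of $W_i$. Thus $M_{l+1}=E\mathbb T\times_{\mathbb T}X$. As in Proposition 8, the ordinary mod 2 Euler class of $W_i$ is monic in $x_i$ and involves no later variable. So each $H^*(M_i;\mathbb F_2)$ is concentrated in even degrees, and $H^*(M_{l+1};\mathbb F_2)$ vanishes above degree $2(D-l-1)$. By (K3), every $h^{\mathrm{odd}}(M_i)$ is zero. Then (K2) gives
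$$h^*(M_{l+1})=\mathcal R/(e_1,\dots,e_{l+1}).$$

*Step 3: returning to $\Gamma$.* Let $K_0\to M_{l+1}$ be the circle bundle of $L_{l+1}^{\otimes2}$. For $1\le i\le l$, let $K_i\to K_{i-1}$ be the circle bundle of $L_i^{\otimes2^s}$. Then
$$K_l=E\mathbb T\times_{\mathbb T}(X\times\mathbb T/\Gamma)=E\mathbb T\times_\Gamma X .$$
The assumed map gives a nowhere zero section of $L_{l+1}^{\oplus c}$ over $K_l$, so $y^c=0$ in $h^{2c}(K_l)$. Each circle bundle raises the top degree of mod 2 cohomology by at most one. Hence $h^p(K_i)=0$ for $p\ge2D$, by (K3).

We claim that $h^{2c}(K_{i-1})\to h^{2c}(K_i)$ is injective for $1\le i\le l$. By (K2), an element of its kernel has the form
$$\sum_{p\ge1}\binom{2^s}{p}\beta^{p-1}x_i^p\,z,\qquad z\in h^{2c-2}(K_{i-1}).$$
If $p>2^{l+b}$, then $x_i^pz$ has degree at least $2D$ by (5), and so vanishes. If $p\le2^{l+b}$, then $\binom{2^s}{p}$ is divisible by $2^{s-l-b}=4^b$, and again the term vanishes. This proves the claim.

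Thus $y^c=0$ already in $h^{2c}(K_0)$. The Gysin sequence for $K_0$ now gives a homogeneous identity in $\mathcal R$:
$$y^c=G_0\,(2y+\beta y^2)+\sum_{i=1}^{l+1}G_i\,e_i .\tag{6}$$
Here $G_{l+1}$ has cohomological degree $2(c-2^lm)$.

*Step 4: specialization.* Substitute $\beta=2$ and $y=-1$. This defines a ring homomorphism $\mathcal R\to(\mathbb Z/2^b)[x_1,\dots,x_l]$, because terms containing $\beta^b$ vanish. It kills $2y+\beta y^2$, and sends $G_{l+1}$ to a polynomial $G$ with
$$\deg G\le c-2^lm+b-1<(2^l-1)m .$$

Modulo 2, the image of $e(\alpha)$ is $\alpha_1x_1+\dots+\alpha_lx_l+\alpha_{l+1}$. Each $e_i$ is a $2^b$-th power, by the choice of blocks, and polynomials that agree modulo 2 have equal $2^b$-th powers modulo $2^b$. Therefore $e_i$ maps to $v_i^{m+2^b}$ for $i\le l$. By (3), $e_{l+1}$ maps to $w_l^m$. Identity (6) becomes
$$G\,w_l^m\equiv\pm1\pmod{(2^b,v_1^{m+1},\dots,v_l^{m+1})},$$
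which contradicts Proposition 9. ∎

## Appendix B: Proofs

**Proof of Theorem 1.** For $Y=\mathbb R^{n\times C}$, Proposition 5 has $\kappa=C$. This gives $C_n\le\binom n2+1$. The asymptotic lower bound is the case $j=1$ of Theorem 3, proved below. It remains to prove the explicit lower bound.

Put $l=r-1$ and $q=2^l$. Let $\Gamma=(\mathbb Z/2)^r$ act on $\{1,2\}$ through $\chi=x_r$, regularly on a set $O$ of $2^r$ further vertices, and trivially on the rest. Define $A_0$ by giving each $\Gamma$-orbit of pairs its own weight.

The orbits of pairs inside $O$ are perfect matchings of $O$, so an automorphism of $A_0$ preserves $O$. After multiplication by an element of $\Gamma$, it fixes some $i\in O$. Each orbit of pairs has at most one member containing $i$, so the automorphism then fixes every vertex. Hence $A_0$ has stabilizer $\Gamma$.

The pairs inside $O$ span $\bigoplus_{g\ne1}\mathbb R[\Gamma/\langle g\rangle]$, which contains each nontrivial character $q-1$ times. The pairs between $O$ and $\{1,2\}$ add two regular representations. We may therefore form a tiered product in $V$ using $q$ copies of each character of tier at most $l$, and $q+1$ copies of each character of tier $r$.

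Here $U=\chi$. If a lossless encoder has $C$ channels, Propositions 6 and 8 give
$$x_r^C\in(v_1^q,\dots,v_l^q,v_r^{q+1})\subset\mathbb F_2[x_1,\dots,x_r].$$
Take a homogeneous expression for this membership and set $x_r=1$. By (3), we obtain a polynomial $G$ of degree at most $C-q(q+1)$ with $G\,w_l^{q+1}=1$ modulo $(v_1^q,\dots,v_l^q)$.

Since $q$ is a power of two, $w_l^q=1$ in this quotient, and so $G=w_l^{q-1}$ there. By (3), the top homogeneous part of $w_l^{q-1}$ is $(v_1\cdots v_l)^{q-1}$. This has degree $(q-1)^2$ and is nonzero by (4). Therefore
$$C\ge q(q+1)+(q-1)^2=\binom{2q}{2}+1 .\qquad∎$$

**Proof of Theorem 2.** Choose $l$ with $2^{1-l}<\varepsilon$, take $\Gamma$ from Proposition 10, and write $\gamma=|\Gamma|$. Let $\Gamma$ act on $\{1,2\}$ through $\chi$. Divide the other vertices into regular orbits and fewer than $\gamma$ fixed points.

Each $g\ne1$ fixes only $O(n)$ pairs. So $V$ contains $\mathbb R[\Gamma]^{2\nu}\cong\mathbb C[\Gamma]^\nu$ with $2\nu\gamma=(1-o(1))d$. Let $X\subset V$ be the tiered product of Proposition 10. Rescale it radially so that each of its $l+1$ components has sup norm 1. This is an equivariant homeomorphism.

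We next construct $A_0$ with a bounded number of distinct weights. List the vertex orbits as $O_1,O_2,\dots$, with $O_1$ and $O_2$ regular. For $a\le a'$, the pairs joining $O_a$ to $O_{a'}$ form at most $\gamma$ orbits, which we number. Colour each pair by this number and by the truth values of the three statements $a=a'$, $a'=a+1$ and $a=1$. Put $\rho=1/(8\gamma+1)$, and give the colours distinct weights among $\rho,2\rho,\dots,8\gamma\rho$.

The truth values determine the partition into orbits, the path joining consecutive orbits, and the end $O_1$ of that path. An automorphism of $A_0$ therefore preserves each $O_a$, and hence each orbit of pairs. After multiplication by an element of $\Gamma$, it fixes a vertex of $O_1$. Since $O_1$ is regular, it then fixes every vertex outside $O_1$. Using a vertex of $O_2$ in the same way, it fixes $O_1$ too. Thus $A_0$ has stabilizer $\Gamma$.

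Put $\eta=\rho/(4(l+1))$, and let $A=A_0+\eta x$ with $x\in X$. The weights of $A$ lie in $[0,1]$. For $\sigma\notin\Gamma$, we have $\|\sigma A-A\|_\infty\ge\rho/2$.

For $1\ne g\in\Gamma$, some power $g'$ of $g$ acts as $-1$ on some $W_i$. The operator
$$\frac{1-\iota_i}{2}\prod_{p>i}\frac{1+\iota_p}{2}$$
does not increase the sup norm, and projects $\bigoplus_pW_p$ onto $W_i$. Hence $\|g'x-x\|_\infty\ge2$, and telescoping gives $\|gx-x\|_\infty\ge2/\gamma$. So $A_0+\eta X\subset\mathcal G_\delta$ for $\delta=2\eta/\gamma$, which does not depend on $n$.

For large $n$, Proposition 10 gives a zero of the map (2). At the corresponding $A$, rows 1 and 2 of $E(A)$ are equal. The graphs $A$ and $\theta A$ then have the same code but differ by at least $\delta$ in some weight. Any decoder errs by at least $\delta/2$ on one of them. ∎

**Proof of Theorem 3.** Write $a=a_{\tau'}$, so that $\dim Z\sim an^j$.

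*Upper bound.* Suppose that $\sigma$ moves $m\ge2$ vertices. Its cycle counts differ from those of the identity by at most $m$, so (1) gives
$$\dim Z-\operatorname{tr}(\sigma\mid Z)=a\big(n^j-(n-m)^j\big)+O(mn^{j-2}).$$
Since $n^j-(n-m)^j\ge mn^{j-1}$, the relative error is $O(1/n)$, uniformly in $\sigma$. The eigenvalues of $\sigma$ have real part at least $-1$, so
$$\operatorname{rank}(\sigma-1\mid Z)\ge\tfrac12\big(\dim Z-\operatorname{tr}(\sigma\mid Z)\big)\ge(1-o(1))\,\frac jn\dim Z .$$
Proposition 5 now gives a lossless encoder with $C\dim Z\le(1+o(1))\,nd/j$.

*Lower bound.* Fix $0<\varepsilon<1$, and suppose that $C\dim Z\le(1-\varepsilon)nd/j$. Taking $\sigma=\theta$ above gives $\dim U=\frac12(\dim Z-\operatorname{tr}(\theta\mid Z))\sim\frac jn\dim Z$. Hence
$$\dim U^C\le(1-\varepsilon+o(1))\,d.\tag{7}$$
We verify the hypotheses of Proposition 6 for all large $n$. In each of the two cases below, the group $\Gamma$ is fixed before $n\to\infty$.

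**Case $j=1$.** Choose $l$ with $2^{1-l}<\varepsilon$, and let the group of Proposition 10 act as in the proof of Theorem 2. Proposition 7 supplies $A_0$, with $B$ and $B'$ single vertices in two regular orbits.

Every $g\ne1$ fixes $O(1)$ vertices, so $\operatorname{tr}(g\mid V)=o(d)$ by (1). Each complex character of $\Gamma$ therefore has multiplicity $(1+o(1))d/|\Gamma|$ in $V\otimes\mathbb C$. It follows that $V$ contains $\mathbb C[\Gamma]^\nu$ with $2\nu|\Gamma|=(1-o(1))d$.

The space $Z$ is a sum of trivial and standard representations, so $U$ is a sum of copies of $\chi$. By (7), Proposition 10 supplies $X$.

**Case $j\ge2$.** Let $Q>j$ be a large power of two. Let $\Gamma$ be the additive group of polynomials $g\in\mathbb F_Q[\xi]$ of degree less than $j$. Thus $\Gamma\cong(\mathbb Z/2)^r$, with $r=j\log_2Q$. It acts on the vertices as follows.

* For each label $t\in\mathbb F_Q$, take $\lfloor(n-2)/Q^2\rfloor$ copies of $\mathbb F_Q$. On these, $g$ acts by adding $g(t)$.
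* On $\{1,2\}$, it acts through $\chi(g)=(-1)^{\operatorname{Tr}g_{j-1}}$. Here $g_{j-1}$ is the coefficient of $\xi^{j-1}$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$.
* The remaining vertices, fewer than $Q^2$, are fixed.

Any $j$ vertices with distinct labels have trivial pointwise stabilizer. Since $j\le k-1$, Proposition 7 supplies $A_0$.

*The space $U$ has no invariants.* Consider a $j$-tuple of vertices containing 1 or 2. Its other vertices have labels among some $t_1,\dots,t_{j-1}$, or are fixed by $\Gamma$. If $\operatorname{Tr}\lambda=1$, the element $\lambda\prod_i(\xi-t_i)$ agrees with $\theta$ on this tuple. All other tuples are fixed by $\theta$. So every $\Gamma$-invariant tensor of order $j$ is $\theta$-invariant, and (F1) gives $U^\Gamma=0$.

*Characters in $V$.* Let $f(g)$ be the fraction of $t\in\mathbb F_Q$ with $g(t)=0$. Then $N_1(g)=nf(g)+O(1)$, and $f(g)\le j/Q$ for $g\ne0$. By (1), $\operatorname{tr}(g\mid V)/d\to f(g)^k$. Since $k>j$,
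$$\sum_{g\ne0}f(g)^k\le Q^j(j/Q)^k\le j^k/Q .$$
Every character therefore has multiplicity at least
$$(1-j^k/Q-o(1))\,d/|\Gamma|\tag{8}$$
in $V$.

*Characters in $U$.* The permutations $g$ and $g\theta$ differ by trading two fixed points for a 2-cycle. By (1),
$$\operatorname{tr}(g\mid U)=\tfrac12\big(\operatorname{tr}(g\mid Z)-\operatorname{tr}(g\theta\mid Z)\big)=\chi(g)\,aj\,N_1(g)^{j-1}+O(n^{j-2}).$$
The fraction of $U$ occupied by a character $\psi$ thus tends to
$$p(\psi)=\frac1{|\Gamma|}\sum_g\psi(g)\chi(g)f(g)^{j-1}.$$

Put $\Delta=\sum_\psi\big|p(\psi)-1/|\Gamma|\big|$. For $j\ge3$, Cauchy–Schwarz and Parseval give
$$\Delta\le\Big(\sum_{g\ne0}f(g)^{2j-2}\Big)^{1/2}\le j^{j-1}Q^{1-j/2}.$$
For $j=2$, we have $f=\mathbf 1_{\{0\}}+(\mathbf 1_\Gamma-\mathbf 1_{\mathrm{constants}})/Q$. The Fourier coefficients of the indicator of a subgroup form a probability vector, so $\Delta\le2/Q$. In both cases $r\Delta\to0$ as $Q\to\infty$. Fix $Q$ so that $2r\Delta\le\varepsilon/3$ and $j^k/Q\le\varepsilon/3$.

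*Choosing the tiers.* Pick the isomorphism $\Gamma\cong(\mathbb Z/2)^r$ uniformly at random, and let $\Lambda_i$ be the set of characters of tier $i$. Each nontrivial character lies in $\Lambda_i$ with probability $|\Lambda_i|/(|\Gamma|-1)$. Hence the expectation of
$$\sum_{i=1}^r\frac{|\Gamma|}{|\Lambda_i|}\sum_{\psi\in\Lambda_i}\Big|p(\psi)-\frac1{|\Gamma|}\Big|$$
is at most $2r\Delta$. Some choice therefore satisfies $p(\Lambda_i)\le(1+\varepsilon/3)|\Lambda_i|/|\Gamma|$ for every $i$.

Let $W_i$ be the tier $i$ part of $V$, and let $X$ be the corresponding tiered product. By (7), the tier $i$ part of $U^C$ has dimension at most
$$(1-2\varepsilon/3+o(1))\,d\,|\Lambda_i|/|\Gamma| .$$
By (8), this is less than $\dim W_i$ for large $n$. Proposition 8 shows that every continuous equivariant map $X\to U^C$ has a zero, and Proposition 6 completes the proof. ∎

**Proof of Corollary 4.** Apply Theorem 3 with $V=(\mathbb R^n)^{\otimes k}$ and $Z=(\mathbb R^n)^{\otimes j}$, which have dimensions $n^k$ and $n^j$. ∎
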